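# The Drop Theorem without Separation in Locally Convex Spaces and Its Relation to Weak Compactness

Claude

*Autonomous unpublished manuscript*

We characterize the bounded closed convex subsets of an arbitrary locally convex space for which Daneš' drop theorem holds without its separation hypothesis. From this characterization we deduce that a set with the weak drop property is weakly convex block compact. On the other hand, we prove in ZFC that the quasi-weak drop property does not imply weak countable compactness, and that the weak drop property does not imply weak sequential compactness, even for a dual unit ball with its weak\* topology. Under the continuum hypothesis, the weak drop property does not imply weak countable compactness either. Consequences for vector equilibrium problems are also given.

## 1. Introduction and Preliminaries

Daneš' drop theorem [1] is a geometric form of Ekeland's variational principle. It was carried over to locally convex spaces by Cheng, Zhou and Zhang [2], and Qiu [3] showed that local completeness is enough for it. Eshghinezhad and Fakhar [4] derived a vectorial Ekeland-type principle from Qiu's theorem and applied it to vector equilibrium problems. Two hypotheses stand out in that work. The two sets in the drop theorem must be separated by a neighborhood of zero, and weak compactness is assumed in order to pass from approximate to exact equilibria.

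In Banach spaces these hypotheses are closely related. Rolewicz [5] said that the unit ball has the drop property if the separation can be omitted, and proved that this forces reflexivity. Montesinos [6] proved the converse up to renorming. By results of Giles, Sims and Yorke [7] and Giles and Kutzarova [8], a bounded closed convex set has the corresponding property for the weak topology exactly when it is weakly compact.

In locally convex spaces the weak version splits into two properties (Definition 1.2). Qiu [9, 10] proved that

$$\text{weakly sequentially compact}\ \Longrightarrow\ \text{weak drop property},\tag{1.1}$$

$$\text{weakly countably compact}\ \Longrightarrow\ \text{quasi-weak drop property}.\tag{1.2}$$

He showed that the quasi-weak drop property is equivalent to weak compactness in quasi-complete spaces, and that neither drop property implies weak compactness in general; see also [11]. To our knowledge, it has remained undecided whether (1.1) and (1.2) can be reversed.

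We prove that neither can (Theorems 3.2 and 3.5). The main construction gives a dual unit ball which has the weak\* drop property but is not weak\* sequentially compact. We also find what survives of the Banach space theory. Every counterexample is a convex body of a Banach space equipped with a weaker topology (Theorem 2.3). The weak drop property always implies a convex form of sequential compactness (Theorem 2.4), and this implication cannot be reversed even by renorming (Theorem 3.6).

Throughout, $E\neq\{0\}$ is a real Hausdorff locally convex space. A *disc* is a bounded absolutely convex set. It is a *Banach disc* if its gauge is a complete norm on its span. A sequence is *locally convergent* (*locally Cauchy*) if it is convergent (Cauchy) for the gauge of some disc. Locally closed and locally complete sets are defined accordingly. We write $D(x,B)=\operatorname{co}(\{x\}\cup B)$.

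**Theorem 1.1** (see [3]). *Let $A,B\subset E$ be locally closed, with $B$ bounded and convex and $0\notin\operatorname{cl}(A-B)$. Suppose that one of the two sets is locally complete. Then for every $x_0\in A$ some $a\in D(x_0,B)\cap A$ satisfies $D(a,B)\cap A=\{a\}$.*

**Definition 1.2.** Let $B\subset E$ be nonempty, bounded, closed and convex.

1. $B$ has the *quasi-drop property*, the *drop property*, or the *local drop property* if every nonempty set $A\subset E\setminus B$ which is, respectively, closed, sequentially closed, or locally closed contains a point $a$ with $D(a,B)\cap A=\{a\}$. For the weak topology of $E$, the first two are called the *quasi-weak drop property* and the *weak drop property*.
2. $B$ is *convex block compact* if for every sequence $(y_n)$ in $B$ there are $u_k\in\operatorname{co}\{y_n:n\ge k\}$ which converge to a point of $B$.
3. $B$ is a *Banach body* if there is a complete norm on $E$ for which $B$ is bounded and has an interior point. A sequence $(b_n)$ in such a set is *maximizing* if $g(b_n)\to\sup_B g$ for some nonzero norm-continuous linear functional $g$.

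All norms as in (3) are equivalent, and their topology is finer than that of $E$. The functional $g$ need not be continuous on $E$.

We use the following two classical results.

**Theorem 1.3** (Bishop and Phelps [12]). *The functionals which attain their supremum on a given nonempty bounded closed convex subset of a real Banach space are norm dense in the dual space.*

**Theorem 1.4** (Rosenthal [13]). *Suppose that a uniformly bounded sequence of real functions on a set has no pointwise convergent subsequence. Then there are a subsequence $(\psi_n)$, $r\in\mathbb R$ and $\varepsilon>0$ with the following property. For every $N$ and every $P\subset\{1,\dots,N\}$, there is a point at which $\psi_n>r+\varepsilon$ for $n\in P$ and $\psi_n<r$ for the remaining $n\le N$.*

## 2. Drop Theorem without Separation

In this section $B\subset E$ is nonempty, bounded, closed and convex. No completeness is assumed.

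We treat the three properties in Definition 1.2(1) together, and call the corresponding sets $A$ *admissible*. A sequence *accumulates* if it has, respectively, a cluster point, a convergent subsequence, or a locally convergent subsequence. In each case, adding a locally null sequence does not affect accumulation.

A *stream* is a sequence $(x_n)$ in $E\setminus B$ with $x_{n+1}\in D(x_n,B)$ for all $n$. A subsequence of a stream is a stream. The first lemma goes back to Rolewicz [5]; see [7–11] for other topologies. We include a proof which covers all three cases.

**Lemma 2.1.** *$B$ has the drop property under consideration if and only if every stream accumulates.*

*Proof.* A stream which does not accumulate takes each value finitely often, and its range is admissible. The set $D(x_n,B)$ contains all later terms, so the drop property fails.

Conversely, suppose that every stream accumulates, and that $A$ is admissible but has no point $a$ with $D(a,B)\cap A=\{a\}$. Then

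$$m(x):=\inf\{t\in(0,1]:(tx+(1-t)B)\cap A\ne\emptyset\}<1\qquad(x\in A).\tag{2.1}$$

Choose a stream in $A$ such that

$$x_{n+1}\in t_nx_n+(1-t_n)B,\qquad 0<t_n<\min\{1,m(x_n)+1/n\}.\tag{2.2}$$

It accumulates at some $z\in A$. Put $s_n=\prod_{k\ge n}t_k<1$. Since $B$ is closed and convex, $z\in s_nx_n+(1-s_n)B$. As $z\notin B$, we have $s_n>0$, and so $t_n\to1$. But $m(x_n)\le s_nm(z)\le m(z)<1$, which contradicts (2.2). □

**Lemma 2.2.** *If $B$ has one of the three drop properties, then every series $\sum t_nb_n$ with $b_n\in B$, $t_n\ge0$ and $\sum t_n=1$ converges to a point of $B$.*

*Proof.* Fix $x\notin B$. Since $B$ is closed and bounded, there is $\varepsilon>0$ such that $(x+sb)/(1+s)\notin B$ whenever $b\in B$ and $0\le s\le\varepsilon$. Hence

$$x_n=\frac{x+\varepsilon\sum_{i\le n}t_ib_i}{1+\varepsilon\sum_{i\le n}t_i}\tag{2.3}$$

is a stream. It is a Cauchy sequence, and it has a cluster point by Lemma 2.1. Thus it converges, and so does the series. The sum belongs to $B$ because $B$ is closed and convex. □

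Kutzarova and Rolewicz [14] showed that a noncompact set with the drop property in a Banach space has interior points. The next theorem gives such an alternative in every locally convex space.

**Theorem 2.3.** *$B$ has the drop property under consideration if and only if at least one of the following holds:*

(a) *every sequence in $B$ accumulates;*

(b) *$B$ is a Banach body, and every maximizing sequence in $B$ accumulates.*

*Proof.* Suppose that $B$ has the property and that some sequence $(b_n)$ in $B$ does not accumulate. By Lemma 2.2, $c=\sum_{n\ge1}2^{-n}b_n$ exists and belongs to $B$.

We claim that $B-c$ is absorbing. Otherwise there is $x$ such that the half-open segment $(c,x]$ misses $B$. Let $y\in\operatorname{co}\{b_1,\dots,b_N\}$ and $\theta=2^{-N}$. By Lemma 2.2, $c=\theta y+(1-\theta)y'$ for some $y'\in B$. If $w=tx+(1-t)y$ belonged to $B$ for some $t\in(0,1)$, then

$$\frac{\theta w+(1-\theta)(1-t)y'}{\theta t+1-t}=\frac{\theta tx+(1-t)c}{\theta t+1-t}\tag{2.4}$$

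would belong to $B\cap(c,x]$. Hence no such $w$ belongs to $B$. It follows that

$$x_1=x,\qquad x_{n+1}=\frac{x_n+nb_n}{n+1}\tag{2.5}$$

is a stream. Since $x_{n+1}-b_n$ is locally null, Lemma 2.1 shows that $(b_n)$ accumulates. This contradiction proves the claim.

The gauge of $B-B$ is therefore a norm on $E$. If $\|v_n\|<2^{-n}$, then by Lemma 2.2 the series $\sum v_n$ converges in $E$, and its $n$th remainder lies in $2^{-n}(B-B)$. So the norm is complete. The set $B-c$ is norm closed and absorbing, and Baire's theorem shows that $B$ is a Banach body.

Let $(y_n)$ be maximizing for $g\neq0$, and put $\beta=\sup_Bg$. Start from a point $x_1$ with $g(x_1)>\beta$. We can choose $n_1<n_2<\cdots$ so that $x_{k+1}=(x_k+ky_{n_k})/(k+1)$ satisfies $g(x_{k+1})>\beta$ for every $k$. This is a stream, and $x_{k+1}-y_{n_k}$ is locally null. Hence $(y_n)$ accumulates, and (b) holds.

For the converse, consider a stream $x_{n+1}=t_nx_n+(1-t_n)b_n$, where $b_n\in B$ and $0<t_n\le1$. We can write

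$$x_n=s_nx_1+(1-s_n)c_n,\qquad c_n\in B,\qquad s_n=t_1\cdots t_{n-1}\downarrow s.\tag{2.6}$$

If (a) holds, then $(c_n)$ accumulates, and so does $(x_n)$. Assume that (b) holds.

*Case 1: $s>0$.* Then $\sum(1-t_n)<\infty$. Thus $(x_n)$ is norm Cauchy, and so it converges in norm.

*Case 2: $s=0$.* Given $N$, choose a continuous functional $h$ with $h(x_N)>\sup_Bh$. By backward induction, $h(x_n)>\sup_Bh$ for all $n\le N$. Therefore $\operatorname{co}\{x_n:n\ge1\}$ misses $B$. Since $B$ has norm interior points, there is a nonzero norm-continuous $g$ with $g(x_n)\ge\sup_Bg$ for all $n$. As $\|x_n-c_n\|\to0$, the sequence $(c_n)$ is maximizing. Hence $(x_n)$ accumulates.

Lemma 2.1 completes the proof. □

In case (b), Theorem 2.3 controls only maximizing sequences. The following result reaches all sequences. For the norm topology of a Banach space, it contains Rolewicz's reflexivity theorem.

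**Theorem 2.4.** *If $B$ has the drop property, then $B$ is convex block compact. In particular, a set with the weak drop property is weakly convex block compact.*

*Proof.* We may assume that case (b) of Theorem 2.3 holds and that $0$ is a norm interior point of $B$. Let $Z$ be the space $E$ with the norm whose unit ball is $U=B\cap(-B)$. Then $Z$ is a Banach space, and $U$ is bounded and closed in $E$.

Let $(y_n)$ be a sequence in $B$ and let $\varepsilon>0$. We first find $u_k\in\operatorname{co}\{y_n:n\ge k\}$ and a sequence $(z_k)$, convergent in $E$, such that

$$\|u_k-z_k\|<\varepsilon\qquad(k\ge1).\tag{2.7}$$

Let $y^{**}\in Z^{**}$ be a weak\* cluster point of $(y_n)$. The set $B^\circ=\{g\in Z^*:\sup_Bg\le1\}$ is a bounded closed convex neighborhood of zero. By Theorem 1.3, some $z^{**}\ne0$ with $\|z^{**}-y^{**}\|<\varepsilon$ attains its supremum $r>0$ on $B^\circ$, say at $g$.

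By the bipolar theorem, $z^{**}$ lies in the weak\* closure of $rB$. Since $z^{**}(g)=r$, we have $\sup_Bg=1$, and $z^{**}$ lies in the weak\* closure of each set

$$S_k=r\{b\in B:g(b)>1-1/k\}.\tag{2.8}$$

The distance from $\operatorname{co}\{y_n:n\ge k\}$ to $S_k$ is less than $\varepsilon$. Indeed, otherwise separation would give $h\in Z^*$ of norm one with $(y^{**}-z^{**})(h)\ge\varepsilon$. So we can choose $u_k$ and $z_k\in S_k$ satisfying (2.7). The sequence $(z_k/r)$ is maximizing, and after passing to a subsequence $(z_k)$ converges in $E$.

Apply this construction repeatedly, each time to the sequence of convex combinations just obtained. With $\varepsilon=2^{-i}$ at step $i$, we get sequences $(u^i_k)_k$ and $(z^i_k)_k$, where $z^i_k\to z^i$ in $E$. Put $v_k=u^k_k$. For $k\ge i$, the point $v_k$ is a convex combination of the $u^i_n$ with $n\ge k$. Let $w^i_k$ be the same combination of the $z^i_n$. Then

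$$\|v_k-w^i_k\|\le2^{-i},\qquad w^i_k\to z^i\ \text{in }E\quad(k\to\infty).\tag{2.9}$$

Since $U$ is closed in $E$, we have $\|z^i-z^j\|\le2^{-i}+2^{-j}$. So $(z^i)$ has a norm limit $z$, and

$$v_k-z\in(w^i_k-z^i)+2^{1-i}U\qquad(k\ge i).\tag{2.10}$$

As $U$ is bounded, $v_k\to z$ in $E$. Finally, $v_k\in\operatorname{co}\{y_n:n\ge k\}$ and $z\in B$. □

**Remark 2.5.** Let $E$ be locally complete and let $B$ be a Banach body. The barrel $U$ above absorbs every Banach disc, and hence every bounded set. So local convergence is norm convergence. Thus, for closed $B$ in a locally complete space, the hypothesis $0\notin\operatorname{cl}(A-B)$ of Theorem 1.1 can be weakened to $A\cap B=\emptyset$ in exactly two situations. Either every sequence in $B$ has a locally convergent subsequence, or $B$ is a Banach body with the drop property for its norm topology.

## 3. Weak Drop Properties without Countable or Sequential Compactness

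Both counterexamples use a standard renorming device.

**Lemma 3.1.** *Let $\|\cdot\|_0$ be a complete norm on $E$ whose unit ball is bounded and closed in $E$. Let $T$ be a continuous linear map from $E$ into a Hilbert space $(H,|\cdot|)$ equipped with its weak topology. Then*

$$B=\{x\in E:\|x\|_0^2+|Tx|^2\le1\}\tag{3.1}$$

*is a bounded closed absolutely convex Banach body, and $(Tx_n)$ converges in norm for every maximizing sequence $(x_n)$ in $B$.*

*Proof.* The map $T$ is bounded on the unit ball of $\|\cdot\|_0$. Thus $\|x\|=(\|x\|_0^2+|Tx|^2)^{1/2}$ is an equivalent norm, and it is lower semicontinuous on $E$. If $(x_n)$ is maximizing, then $\|x_n+x_m\|\to2$ as $n,m\to\infty$. By the parallelogram law,

$$|Tx_n-Tx_m|^2\le2\|x_n\|^2+2\|x_m\|^2-\|x_n+x_m\|^2\longrightarrow0.\qquad\square$$

**Theorem 3.2.** *There is a sequentially complete locally convex space containing a bounded closed absolutely convex set $B$ which has the quasi-weak drop property and is not weakly countably compact. Under the continuum hypothesis, $B$ can be chosen to have the weak drop property.*

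*Proof.* Let $\Omega\subset[0,1]$ have positive outer measure. Lebesgue outer measure defines a complete measure $\lambda$ on the traces on $\Omega$ of the Lebesgue measurable sets. Let $E$ be the space of bounded $\lambda$-measurable functions on $\Omega$. Functions which agree almost everywhere are not identified. Give $E$ the weak topology generated by the functionals

$$x\longmapsto\sum_{t\in\Omega}a_tx(t)+\int_\Omega hx\,d\lambda,\qquad a\in\ell_1(\Omega),\ h\in L_2(\lambda).\tag{3.2}$$

A Cauchy sequence in $E$ converges pointwise, and it is uniformly bounded by the uniform boundedness principle. By dominated convergence, it converges in $E$. So $E$ is sequentially complete.

Define $B$ by (3.1), using the supremum norm and the natural map $T:E\to L_2(\lambda)$. A maximizing sequence converges in $L_2(\lambda)$, so it has a subsequence which converges almost everywhere. Let $x$ be the pointwise limit of this subsequence along a free ultrafilter. Then $x$ is bounded, and it is measurable because $\lambda$ is complete. Both terms in (3.2) converge along the ultrafilter to their values at $x$. Thus $x$ is a cluster point, and Theorem 2.3 gives the quasi-weak drop property.

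Let $r_n$ be the Rademacher functions restricted to $\Omega$, taken with values $\pm1$ everywhere. They are weakly null in $L_2(\lambda)$, and $r_n/\sqrt2\in B$. A cluster point $x\in E$ of $(r_n)$ would satisfy both $|x|=1$ everywhere and $x=0$ almost everywhere. Hence $B$ is not weakly countably compact. The choice $\Omega=[0,1]$ proves the first assertion.

Under the continuum hypothesis there is an uncountable $\Omega$ which meets every Lebesgue null set in a countable set [15]. Such a set has positive outer measure, and its $\lambda$-null subsets are countable. A diagonal argument then gives every maximizing sequence a subsequence which converges everywhere, and hence in $E$. By Theorem 2.3, $B$ has the weak drop property. □

To refute the converse of (1.1) in ZFC, and with $B$ weakly compact, we need a different construction.

For subsets of $\mathbb N$, write $A\subset^*A'$ if $A\setminus A'$ is finite. Two sets are *almost disjoint* if their intersection is finite. A set $A$ *splits* $M$ if both $M\cap A$ and $M\setminus A$ are infinite.

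A sequence $\nu=(\nu_n)$ of nonnegative elements of the unit ball of $\ell_1$ is *diffuse* if $\|\nu_n\|_\infty\to0$. We write $\nu_n(A)=\sum_{k\in A}\nu_n(k)$, and call $A$ *$\nu$-null* if $\nu_n(A)\to0$. Finite sets are $\nu$-null. Moreover, every infinite set has an infinite $\nu$-null subset. Indeed, $\sup_n\nu_n(k)\to0$ as $k\to\infty$, so we can select points $k_i$ with $\sup_n\nu_n(k_i)\le2^{-i}$ and apply dominated convergence.

**Theorem 3.3.** *There is a family $\mathcal T$ of infinite subsets of $\mathbb N$, partially ordered by $\subset^*$, such that:*

(i) *any two members are comparable or almost disjoint, and every chain is well ordered by $\supset^*$;*

(ii) *every infinite subset of $\mathbb N$ is split by a member of $\mathcal T$;*

(iii) *every diffuse sequence $(\nu_n)$ has a subsequence along which $\nu_n(A)$ converges for all $A\in\mathcal T$.*

Transfinite splitting of subsets of $\mathbb N$ was used by Haydon [16] and by Hagler and Odell [17] to destroy weak\* sequential compactness. The additional requirement here is (iii). We obtain it by reserving branches in advance, in the spirit of the almost disjoint refinement technique of Balcar and Vojtáš [18].

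*Proof.* For a family $\mathcal G$ of subsets of $\mathbb N$, put

$$\langle\mathcal G\rangle=\{M\subset\mathbb N:G\subset^*M\text{ for some }G\in\mathcal G\}.$$

A *scheme* is a family $(G_t)$ of infinite sets, indexed by the finite binary sequences, such that $G_{t0}$ and $G_{t1}$ are almost disjoint and $G_{t0},G_{t1}\subset^*G_t$. Each branch $\sigma\in2^{\mathbb N}$ gives a filter $\langle G_{\sigma|k}:k\ge1\rangle$. Distinct branches give distinct filters.

There are $\mathfrak c$ pairs consisting of a scheme and a diffuse sequence $\nu$. Enumerate these pairs in order type $\mathfrak c$. For each pair in turn, choose a branch filter of the scheme which has not been chosen earlier, and give it the *label* $\nu$. No filter has more than one label. By considering subschemes, we see that for each $\nu$ every scheme has infinitely many branch filters labelled $\nu$.

We now define sets $A_\alpha$ by transfinite recursion. If every infinite set is split by some $A_\beta$ with $\beta<\alpha$, we stop. Otherwise, choose an infinite set $M_\alpha$ which none of them splits, and put

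$$\mathcal F_\alpha=\langle A_\beta:\beta<\alpha,\ M_\alpha\subset^*A_\beta\rangle.\tag{3.3}$$

Choose $A_\alpha\subset M_\alpha$ which splits $M_\alpha$. If $\mathcal F_\alpha$ has a label $\nu$, we also require $A_\alpha$ to be $\nu$-null.

The sets $A_\alpha$ are distinct, so the recursion stops. The resulting family $\mathcal T$ satisfies (ii). If $\beta<\alpha$, then either $A_\alpha\subset^*A_\beta$ or the two sets are almost disjoint. The relation $A_\beta\subset^*A_\alpha$ is impossible, since it would give $M_\alpha\subset^*A_\beta\subset^*A_\alpha$. This proves (i).

The labels have the following effect.

**(L)** *Let $(G_k)$ be a strictly decreasing sequence in $\mathcal T$, and suppose that $\langle G_k:k\ge1\rangle$ has label $\nu$. If $A\in\mathcal T$ and $A\subset^*G_k$ for all $k$, then $A$ is $\nu$-null.*

To see this, take the least $\gamma$ such that $A\subset^*A_\gamma\subset^*G_k$ for all $k$. Each $G_k$ was constructed before $A_\gamma$ and meets $M_\gamma$ in an infinite set. Hence $M_\gamma\subset^*G_k$, and $G_k\in\mathcal F_\gamma$. Conversely, let $\beta<\gamma$ and $M_\gamma\subset^*A_\beta$. Then $A\subset^*A_\beta$, so $A_\beta$ is comparable with every $G_k$. By minimality of $\gamma$, we have $G_k\subset^*A_\beta$ for some $k$. Thus $\mathcal F_\gamma=\langle G_k:k\ge1\rangle$. So $A_\gamma$ is $\nu$-null, and (L) follows.

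It remains to prove (iii). Fix a diffuse sequence $\nu$, a number $\delta>0$ and an infinite set $S_0\subset\mathbb N$. By diagonalization, it is enough to find an infinite $S\subset S_0$ such that

$$\limsup_{n\in S}\nu_n(A)-\liminf_{n\in S}\nu_n(A)\le\delta\qquad(A\in\mathcal T).\tag{3.4}$$

Call $(A,S)$ *heavy* if $A\in\mathcal T$, $S$ is infinite and $\liminf_{n\in S}\nu_n(A)>\delta$. For fixed $S$, at most $1/\delta$ pairwise almost disjoint sets can form heavy pairs with $S$.

*Step 1.* A *trap* for $S$ is a filter labelled $\nu$ which is generated by a strictly decreasing sequence $(G_k)$ in $\mathcal T$ with every $(G_k,S)$ heavy.

Consider distinct traps for $S$, generated by $(G_k)$ and $(G'_k)$. By symmetry, we may assume that some $G'_l$ does not belong to the first filter. If $G'_l$ were comparable with all $G_k$, then $G'_l\subset^*G_k$ for all $k$. By (L) it would be $\nu$-null, which is impossible. Hence $G'_l$ is almost disjoint from some $G_k$. It follows that $S$ has at most $1/\delta$ traps.

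A trap for $S$ is also a trap for each infinite subset of $S$. Choose an infinite $S_1\subset S_0$ with the largest possible number of traps. Then every trap for an infinite subset of $S_1$ is already a trap for $S_1$.

*Step 2.* Call a heavy pair $(A,S)$ *linear* if

$$\{A'\in\mathcal T:A'\subset^*A,\ \limsup_{n\in S}\nu_n(A')>\delta\}\tag{3.5}$$

is a chain. We claim that for every heavy pair $(A,S)$ with $S\subset S_1$, there is a linear heavy pair $(A',S')$ with $A'\subset^*A$ and $S'\subset S$.

Suppose not. Then below each heavy pair $(A',S')$ with $A'\subset^*A$ and $S'\subset S$, there are two heavy pairs whose first components are almost disjoint. By induction we obtain a scheme $(G_t)$ in $\mathcal T$ and sets $R_t\subset S$, decreasing along branches, such that every $(G_t,R_t)$ is heavy.

Choose a branch whose filter has label $\nu$ and is not one of the finitely many traps for $S_1$. Take an infinite $R\subset S_1$ such that $R\subset^*R_t$ for all $t$ on this branch. The branch filter is a trap for $R$. This contradicts Step 1.

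*Step 3.* Choose an infinite $S_2\subset S_1$ and pairwise almost disjoint sets $H_1,\dots,H_m\in\mathcal T$ such that all $(H_i,S_2)$ are linear heavy pairs, with $m\ge0$ as large as possible. These pairs remain linear and heavy when $S_2$ is replaced by an infinite subset.

Let $A\in\mathcal T$ satisfy $\limsup_{n\in S_2}\nu_n(A)>\delta$. Step 2 gives a linear heavy pair $(A',S')$ with $A'\subset^*A$ and $S'\subset S_2$. By maximality of $m$, the set $A'$ meets some $H_i$ in an infinite set. Hence $A$ belongs to

$$\mathcal L_i=\{A''\in\mathcal T:A''\text{ is comparable with }H_i,\ \limsup_{n\in S_2}\nu_n(A'')>\delta\}.\tag{3.6}$$

By (i) and linearity, each $\mathcal L_i$ is a chain. Outside these finitely many chains, the inequality in (3.4) already holds for every infinite $S\subset S_2$.

*Step 4.* Let $\mathcal L\subset\mathcal T$ be a chain and let $S$ be infinite. If the inequality in (3.4) fails on $\mathcal L$, let $A$ be the first, that is, the largest member at which it fails. Pass to an infinite $S'\subset S$ along which $\nu_n(A)$ converges to $\liminf_{n\in S}\nu_n(A)$.

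The inequality now holds at $A$ and at all earlier members. Every later member $A'$ satisfies

$$\limsup_{n\in S'}\nu_n(A')<\limsup_{n\in S}\nu_n(A)-\delta.\tag{3.7}$$

All these numbers lie in $[0,1]$, so repetition of this procedure stops after finitely many steps. Applying it successively to $\mathcal L_1,\dots,\mathcal L_m$, starting from $S_2$, gives (3.4). □

**Lemma 3.4.** *Let $(\mu_n)$ be a bounded sequence of nonnegative finitely additive measures on $\mathbb N$ which vanish on finite sets. Then it has a subsequence along which $\mu_n(A)$ converges for every $A\in\mathcal T$.*

*Proof.* We may assume that $\mu_n(\mathbb N)\le1$. If the conclusion fails, pass to the subsequence given by Theorem 1.4. For each $N$ we then have $2^N$ sets $A_P\in\mathcal T$ such that $\mu=\mu_1+\dots+\mu_N$ satisfies

$$\mu(A_P\triangle A_Q)>\varepsilon\qquad(P\ne Q).\tag{3.8}$$

A chain among these sets has at most $N/\varepsilon+1$ members. An antichain consists of almost disjoint sets, at most one of which has measure $\le\varepsilon/2$. So it has at most $2N/\varepsilon+1$ members. The size of a finite partially ordered set is at most the product of its height and its width. Hence

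$$2^N\le(N/\varepsilon+1)(2N/\varepsilon+1),$$

which is false for large $N$. □

We can now prove the main result.

**Theorem 3.5.** *There is a Banach space $F$ whose dual unit ball has the weak drop property in the quasi-complete space $(F^*,\sigma(F^*,F))$, but is not weak\* sequentially compact.*

*Proof.* Let $F$ be the closed linear span in $\ell_\infty$ of the unit vectors $e_k$ and the indicators $1_A$, $A\in\mathcal T$. Let $E=(F^*,\sigma(F^*,F))$, and let $\|\cdot\|_0$ be the dual norm. Put

$$Tx=(x(e_k))_{k\ge1}\in\ell_1\subset\ell_2.\tag{3.9}$$

Since $\ell_2\subset c_0\subset F$, the map $T$ is continuous from $E$ into $\ell_2$ with its weak topology. Define $B$ by (3.1). As $B$ is weak\* closed, it is the dual unit ball of an equivalent norm on $F$.

Let $\delta_k$ be evaluation at $k$. Then $\delta_k/\sqrt2\in B$. By Theorem 3.3(ii), this sequence has no weak\* convergent subsequence.

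Let $(x_n)$ be a maximizing sequence in $B$. By Lemma 3.1, $Tx_n\to a$ in $\ell_2$. Since $\|Tx_n\|_1\le1$, we have $a\in\ell_1$. Extend $x_n$ to a functional $\tilde x_n$ on $\ell_\infty$ of norm at most one, and write

$$\tilde x_n=a+(Tx_n-a)+m_n.\tag{3.10}$$

The functionals $m_n$ are uniformly bounded and vanish on $c_0$. Their positive and negative parts are therefore covered by Lemma 3.4. The positive and negative parts of $(Tx_n-a)/2$ form diffuse sequences, so they are covered by Theorem 3.3(iii).

After four extractions, $x_n(1_A)$ converges for every $A\in\mathcal T$. Also $x_n(e_k)$ converges for every $k$. Since the sequence is bounded, this subsequence converges weak\*. By Theorem 2.3, $B$ has the weak drop property. □

The next result shows that Montesinos' renorming theorem does not extend to a converse of Theorem 2.4. Its proof uses an argument of Day [19].

**Theorem 3.6.** *There is a locally convex space which contains a weakly convex block compact Banach body, but in which no Banach body has the weak drop property.*

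*Proof.* Give $F$ the norm of Theorem 3.5. Let $E$ consist of the countably supported elements of $\ell_\infty(\omega_1,F^*)$, with the topology $\sigma(E,\ell_1(\omega_1,F))$. Let $U$ be the unit ball of the supremum norm. On $U$, the topology is that of coordinatewise weak\* convergence. A sequence involves only countably many coordinates. So Theorems 2.4 and 3.5 and a diagonal argument show that $U$ is convex block compact.

Let $B$ be a Banach body in $E$. By the closed graph theorem, its norm is equivalent to the supremum norm. We may assume that $0$ is an interior point of $B$. Let $p$ be the gauge of $B$.

Start with $Q_0=U$ and $\Gamma_0=\emptyset$. Given $Q_n$, put $M_n=\sup_{Q_n}p$, and choose $x_{n+1}\in Q_n$ with $p(x_{n+1})>M_n-2^{-n}$. Set

$$\Gamma_{n+1}=\Gamma_n\cup\operatorname{supp}x_{n+1},\qquad Q_{n+1}=\{y\in U:y=x_{n+1}\text{ on }\Gamma_{n+1}\}\subset Q_n.\tag{3.11}$$

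If $y\in Q_{n+1}$, then $2x_{n+1}-y\in Q_{n+1}$. Convexity gives $M_n-2^{1-n}\le p(y)\le M_n$. Thus $p$ has a constant value $M$ on $Q=\bigcap_nQ_n$.

Membership in $Q$ prescribes only countably many coordinates. So $Q$ contains a translate of a copy of the unit ball of $F^*$. In particular $M>0$, and some sequence in $Q$ has no convergent subsequence. The convex set $Q/M$ lies in the boundary of $B$. Separating it from the interior of $B$, we see that every sequence in $Q/M$ is maximizing. By Theorem 2.3, $B$ does not have the weak drop property. □

## 4. Equilibrium Problem and Equivalences

Let $Y$ be a locally convex space ordered by a closed convex cone $C\ne Y$, and let $e\in\operatorname{int}C$. The Gerstewitz function $\xi_e(y)=\inf\{r:y\le_Cre\}$ is finite, monotone and subadditive. It satisfies

$$\xi_e(y)\le r\iff y\le_Cre,\qquad \xi_e(y)\ge0\iff y\notin-\operatorname{int}C;$$

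see [4, Lemma 1.2]. As in [4], a map $f:X\times X\to Y$ is a *half distance* if $f(x,x)=0$ and $f(x,z)\le_Cf(x,y)+f(y,z)$ for all $x,y,z\in X$. A *vector equilibrium* of $f$ is a point $\bar x\in X$ such that $f(\bar x,y)\notin-\operatorname{int}C$ for all $y\in X$.

For $x_0\in X$, put $\varphi=\xi_e(f(x_0,\cdot))$. Then

$$\xi_e(f(x,y))\ge\varphi(y)-\varphi(x).\tag{4.1}$$

So every minimizer of $\varphi$ is a vector equilibrium.

In this section $B\subset E$ is again nonempty, bounded, closed and convex.

**Theorem 4.1.** *Suppose that $B$ has the weak drop property and that $f$ is a half distance on $B$. Assume that, for some $x_0\in B$, all the sets $\{y\in B:f(x_0,y)\le_Cre\}$, $r\in\mathbb R$, are convex and weakly sequentially closed. Then $f$ has a vector equilibrium.*

*Proof.* Apply Theorem 2.4 to a minimizing sequence for $\varphi$. The weak limit of the resulting convex combinations lies in $\{\varphi\le r\}$ for every $r>\inf\varphi$. It therefore minimizes $\varphi$, and (4.1) applies. □

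Without convexity of the level sets, the existence of equilibria corresponds to a drop property in one more dimension.

**Theorem 4.2.** *The following statements are equivalent:*

(i) *$B$ is weakly countably compact;*

(ii) *$B\times\{0\}$ has the quasi-weak drop property in $E\times\mathbb R$;*

(iii) *every half distance $f:B\times B\to Y$ for which all the sets $\{y\in B:f(x,y)\le_Cre\}$ are weakly closed has a vector equilibrium.*

*In general, they are strictly stronger than the quasi-weak drop property of $B$ in $E$.*

*Proof.* The set $B\times\{0\}$ is not a Banach body, so (i) and (ii) are equivalent by Theorem 2.3. A lower semicontinuous real function on a countably compact space attains its minimum. Hence (i) implies (iii) by (4.1).

If (i) fails, take a sequence $(b_n)$ of distinct points of $B$ with no weak cluster point. Put $\psi(b_n)=1/n$ and $\psi=1$ elsewhere on $B$. The sublevel sets of $\psi$ are weakly closed, and $f(x,y)=(\psi(y)-\psi(x))e$ has no vector equilibrium. So (iii) fails.

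The last assertion follows from (1.2) and Theorem 3.2. □

**Theorem 4.3.** *Suppose that $B$ is not a Banach body, or that $E$ is metrizable, or that $E$ is barrelled. Then both (1.1) and (1.2) are equivalences for $B$.*

*Proof.* The first case is Theorem 2.3. A barrelled space which contains a Banach body has a bounded barrel, and so it is normable. It remains to consider metrizable $E$.

In a metrizable locally convex space, relatively weakly countably compact sets are relatively weakly sequentially compact, by Šmulian's theorem [20]. Suppose that $B$ has the quasi-weak drop property. Lemma 2.1, applied to a stream and its subsequences, then shows that $B$ has the weak drop property. By Theorem 2.4, $B$ is weakly convex block compact.

It follows that every Cauchy sequence in $B$ converges in $B$, and that every continuous functional attains its supremum on $B$. Thus $B$ is a bounded closed convex subset of the Fréchet completion of $E$ on which all continuous functionals attain their suprema. By James' theorem [21], $B$ is weakly compact. By Šmulian's theorem, it is also weakly sequentially compact. □

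**Remark 4.4.** The continuum hypothesis is used only in the second assertion of Theorem 3.2. We do not know whether ZFC alone gives a set with the weak drop property which is not weakly countably compact.
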